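# How Far Can a Travelling Pair Turn? Sharp Monotonicity and Mass Splitting in the Dynamic Fusion of OT and GW-OT

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic fusion of optimal transport (OT) and Gromov–Wasserstein OT (GW-OT) moves particles in pairs and charges, with weight $\lambda$, for changes in their separation. Turning a pair thereby becomes cheaper than stretching it. An optimal coupling of classical OT never turns a pair by more than $90^\circ$, but no corresponding rule is known for the dynamic fusion. We find the exact rule. With $k=(1+4\lambda)^{-1/2}$, the largest turning angle is the root of $k^2\cos\alpha+\cos k\alpha=0$, for arbitrary marginals with finite second moments and in every dimension $d\ge2$. This angle reaches $180^\circ$ at the weight $\lambda_*\approx1.0506$ given by $\cos\pi k=k^2$. We further show that $\lambda_*$ is the exact threshold for deterministic transport. For $\lambda\le\lambda_*$, every optimal coupling from a density is induced by a map. For every $\lambda>\lambda_*$ and every $N$, there are two bounded densities all of whose optimal couplings split a set of positive mass into $N$ branches.

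## 1 Introduction

The structure of quadratic OT rests on monotonicity. If an optimal coupling sends $x$ to $y$ and $x'$ to $y'$, then the angle between $x-x'$ and $y-y'$ is at most $\pi/2$. This confines the coupling to a Lipschitz graph (Minty, 1962), and its cyclic version yields an optimal map (Brenier, 1991). GW-OT (Mémoli, 2011) has no such rule, since rotating one marginal leaves its cost unchanged.

Recently, Ying et al. (2026) connected the two problems through the action of a **travelling pair**. Their dynamic fusion adds a penalty on the rate of change of the pair distance to the kinetic energy. The least action defines a quadratic-form OT (QOT) problem, and their method TP-DATE learns a velocity field from the travelling pairs of an optimal coupling.

However, little is known about this coupling. The model is designed to let pairs turn, so it is natural to ask how far an optimal pair can turn. The answer limits the rotations that the model can recover. It also decides whether the conditional paths are well defined, because a pair that must reverse its direction can turn either way at equal cost. The classical exchange argument does not settle the question, since exchanging two destinations changes the interaction of both particles with all the others.

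We control this interaction by a sharp inequality for three particles. Our results are as follows.

- We determine the largest turning angle of an optimal pair, for every weight and every dimension $d\ge2$.
- We prove that optimal couplings from densities are maps up to and including the weight $\lambda_*$ at which this angle reaches $\pi$.
- We prove that, for each weight above $\lambda_*$, no finite number of maps suffices for all densities.

## 2 Related works

**Quadratic-form optimal transport.** Wang and Zhang (2025) introduced static QOT and solved several one-dimensional cases. The class contains GW-OT and fused GW-OT (FGW-OT) (Vayer et al., 2020). Ying et al. (2026) derived QOT costs from pair Lagrangians. They computed the action of the dynamic fusion and identified its limits as $\lambda\to0$ and $\lambda\to\infty$. We start from their formula and study the optimizers between these limits.

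**Monotonicity of optimal couplings.** An optimizer of a quadratic problem also solves the linear OT problem obtained by freezing one factor. It is therefore cyclically monotone for a cost that depends on the optimizer itself (Dumont et al., 2025; Vayer, 2026). For linear OT with a nondegenerate $C^2$ cost, McCann et al. (2012) placed optimal supports in Lipschitz submanifolds. Our frozen cost is unknown and need not be differentiable, while the angle bound we obtain is explicit and global.

**Monge maps for GW-OT.** For compactly supported marginals and an absolutely continuous source, Dumont et al. (2025) obtained an optimal map for inner products, and an optimal coupling carried by two maps for squared distances. For squared distances, Huang et al. (2026) showed that all optimizers are maps when the source has the larger dimension. They also gave a one-dimensional example that requires two maps. These results use polynomial costs, whose frozen forms depend on finitely many moments. The dynamic fusion has no such reduction, and its worst-case number of branches jumps from one to infinity.

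## 3 Preliminaries

Throughout, $d\ge2$, $\lambda>0$, and $\mu_0,\mu_1$ are probability measures on $\mathbb R^d$ with finite second moments. Their set of couplings is $\Pi(\mu_0,\mu_1)$. We write $\hat p=p/|p|$, and $\angle(p,q)\in[0,\pi]$ for the angle between nonzero vectors.

**Travelling pair.** The Lagrangian of the dynamic fusion is
$$\mathcal L=\tfrac12|\dot x_t|^2+\tfrac12|\dot x_t'|^2+\lambda\Big|\frac{d}{dt}|x_t-x_t'|\Big|^2 .$$
Let $z=(x,y)$ and $z'=(x',y')$ be the endpoints of the two particles, and write $z-z'=(p,q)$. If $p,q\ne0$, we call $\alpha=\angle(p,q)$ the **turning angle** of the pair. By Ying et al. (2026, Appendix A.3), the least action is
$$\mathcal A(z,z')=\Big|\frac{y+y'-x-x'}2\Big|^2+\frac{|p|^2+|q|^2-2|p||q|\cos k\alpha}{4k^2},\qquad k=\frac1{\sqrt{1+4\lambda}}. \tag{1}$$
The formula extends by continuity to degenerate pairs. Its second term is a multiple of the squared distance in the metric cone over a sphere of radius $k$. The minimizing path is therefore unique unless $\alpha=\pi$.

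**Static form.** A coupling is *optimal* if it minimizes $\iint\mathcal A\,d\gamma\,d\gamma$ over $\Pi(\mu_0,\mu_1)$. The integral of the first term of (1) equals $\frac14\iint|p-q|^2d\gamma\,d\gamma$ plus the squared distance between the means. Dropping terms fixed by the marginals, the optimal couplings are exactly the maximizers of
$$F(\gamma)=\iint K(z-z')\,d\gamma(z)\,d\gamma(z'),\qquad K(p,q)=|p||q|\,g(\angle(p,q)), \tag{2}$$
where
$$g(\alpha)=\cos\alpha+k^{-2}\cos k\alpha .$$
Maximizers exist, because $F$ is continuous and $\Pi(\mu_0,\mu_1)$ is compact for the Wasserstein distance $\mathcal W_2$.

**Frozen problem.** Put $c_\gamma(z)=\int K(z-z')\,d\gamma(z')$. Differentiating $F$ along segments shows that an optimal $\gamma$ maximizes $\tilde\gamma\mapsto\int c_\gamma\,d\tilde\gamma$. The function $c_\gamma$ is continuous with quadratic growth, so the support of such a maximizer is cyclically monotone (Villani, 2009, Theorem 5.10):
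$$\sum_{i=0}^n c_\gamma(x_{i+1},y_i)\le\sum_{i=0}^n c_\gamma(x_i,y_i)\qquad\text{for }(x_i,y_i)\in\operatorname{supp}\gamma,\ x_{n+1}=x_0. \tag{3}$$

## 4 Turning angle of optimal pairs

In this section, we determine how far an optimal pair can turn. The proofs are given in Appendix A.

### 4.1 The sharp bound

**Critical weight.** The function $g$ decreases strictly on $[0,\pi]$, and $g(\pi/2)>0$. Let $k_*\approx0.4384$ be the unique root of $\cos\pi k=k^2$ in $(0,\frac12)$, and set
$$\lambda_*=\tfrac14(k_*^{-2}-1)\approx1.0506 .$$
Then $g(\pi)\le0$ exactly when $\lambda\le\lambda_*$. In this range, let $\alpha_\lambda\in(\pi/2,\pi]$ be the zero of $g$.

**Theorem 4.1.** *Every optimal coupling $\gamma$ satisfies*
$$K(z-z')\ge0\qquad\text{for all }z,z'\in\operatorname{supp}\gamma .$$
*In particular, for $\lambda\le\lambda_*$ no optimal pair turns by more than $\alpha_\lambda$. Conversely, if $g(\alpha)>0$, there are marginals for which every optimal coupling contains a pair with turning angle $\alpha$.*

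Thus no single pair contributes negatively to (2) at an optimum. At $\lambda=0$ we have $K=2\,p\cdot q$, and the statement becomes classical monotonicity. For $\lambda>\lambda_*$, exact reversals occur.

**Corollary 4.2.** *Let $\lambda<\lambda_*$ and let $\gamma$ be optimal. Any two points of $\operatorname{supp}\gamma$ determine a unique travelling pair. On $\operatorname{supp}\gamma$, the displacement $y-x$ is a Lipschitz function of $x+y$, with constant $\tan(\alpha_\lambda/2)$.*

These statements need no densities, so they apply to empirical data. For example, a planar rotation by an angle in $(\alpha_\lambda,\pi]$ is never an optimal map, unless the source is a single point.

### 4.2 A three-particle inequality

Suppose that two particles exchange destinations. Let $(p_0,q_0)$ and $(p_1,q_1)$ be their endpoints relative to a third particle. Their interaction with it decreases by $\Box K$, where
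$$\Box f=f(p_1,q_1)+f(p_0,q_0)-f(p_1,q_0)-f(p_0,q_1).$$
Write $p=p_1-p_0$ and $q=q_1-q_0$. The ratio $\Box K/(|p||q|)$ is unbounded above, because $K$ has a kink at reversed pairs. A bound does hold if we exchange the pair that turns the most. Define
$$\delta(\alpha)=(1-k^2)\max\{0,-\cos k\alpha\},\qquad \bar g(\alpha)=g(\alpha)+2k^{-2}\delta(\alpha).$$

**Lemma 4.3.** *Suppose that the segments $[p_0,p_1]$ and $[q_0,q_1]$ avoid the origin, that $\alpha=\angle(p,q)\in(\pi/2,\pi)$, and that $\angle(p_i,q_i)\le\alpha$ for $i=0,1$. Then*
$$\Box K\le|p||q|\,\bar g(\alpha).$$
*Moreover, on $[\pi/2,\pi]$ the continuous function $\bar g$ is negative wherever $g$ is negative.*

For a finite matching, the lemma shows that the most turned pair can be profitably exchanged if its angle exceeds $\alpha_\lambda$. A penalized approximation carries this conclusion to every optimizer of the general problem.

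## 5 Optimal maps and mass splitting

In this section, we show that $\lambda_*$ also decides whether optimal transport is deterministic.

**Up to the critical weight.** The existence of optimal maps persists on the whole interval $(0,\lambda_*]$.

**Theorem 5.1.** *If $\lambda\le\lambda_*$ and $\mu_0$ is absolutely continuous, then every optimal coupling is induced by a map.*

**Above the critical weight.** The conclusion fails as soon as $\lambda>\lambda_*$.

**Theorem 5.2.** *Let $\lambda>\lambda_*$ and $N\ge2$. There are $\mu_0,\mu_1$ with bounded, compactly supported densities, and a ball $O$ with $\mu_0(O)>0$, with the following property. For every optimal coupling $\gamma$ and $\mu_0$-almost every $x\in O$, the conditional law $\gamma(dy\mid x)$ consists of exactly $N$ atoms.*

The mechanism is the choice of turning direction. Above $\lambda_*$, a light group of particles can profitably travel to the far side of the bulk. It then forms nearly reversed pairs with some other particles, and each such pair can turn clockwise or counterclockwise. With $N-1$ suitably placed clusters, these choices make $N$ destinations equally attractive. For the resulting marginals, no deterministic flow has an optimal coupling as its endpoint law.

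**Comparison with static fusion.** The same arguments apply to FGW-OT in the form
$$\int|x-y|^2d\gamma+\lambda\iint\big(|x-x'|-|y-y'|\big)^2d\gamma\,d\gamma. \tag{4}$$

**Proposition 5.3.** *For $\lambda\le\frac12$, the sharp bound on the turning angle for minimizers of (4) is $\arccos(-2\lambda)$, and every minimizer with an absolutely continuous source is induced by a map. For $\lambda>\frac12$, the conclusion of Theorem 5.2 holds with $N=2$.*

The dynamic fusion therefore guarantees maps for more than twice the structure weight that static fusion allows. Table 1 compares the two angle bounds.

*Table 1: Supremum of the turning angle over all optimal couplings.*

| $\lambda$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 1 | $\ge\lambda_*$ |
|---|---|---|---|---|---|---|---|
| Dynamic fusion | 90° | 98.9° | 112.0° | 133.1° | 154.0° | 175.5° | 180° |
| FGW-OT | 90° | 101.5° | 120° | 180° | 180° | 180° | 180° |

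## 6 Conclusion and discussion

We found the exact counterpart of monotonicity for the dynamic fusion of OT and GW-OT. A single dimension-free weight marks both the appearance of reversed pairs and the loss of optimal maps. Beyond it, the number of branches has no bound.

Theorem 5.2 is a worst-case statement, and its examples split only a small mass. We do not know how much mass can be split at a given weight, or whether splitting occurs between smooth positive densities on convex domains. Our results concern a single modality. Appendix B.2 discusses the addition of gene expression coordinates.

## A Proofs

### A.1 Derivatives of the kernel

Put $\beta=k^{-2}$ and $\sigma=\beta k\sin k\pi$. Call $(p,q)$ *regular* if $p,q\ne0$ and $\theta=\angle(p,q)<\pi$. The function $h$ defined by $h(\cos\theta)=\cos k\theta$ is smooth on $(-1,1]$, so $K$ is smooth at regular pairs. We have
$$h'(\cos\theta)=\frac{k\sin k\theta}{\sin\theta},\qquad B(\theta):=-\sin^2\theta\;h''(\cos\theta)=k^2\cos k\theta-\cos\theta\;h'(\cos\theta).$$
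Differentiating $B\sin\theta$ gives
$$B(\theta)\sin\theta=(1-k^2)\int_0^\theta k\sin k\vartheta\,\sin\vartheta\,d\vartheta. \tag{5}$$
Hence $B\ge0$, $h$ is concave, and $h'\ge h'(1)=k^2$.

Let $n=(\hat q-\cos\theta\,\hat p)/\sin\theta$ and $\bar n=(\hat p-\cos\theta\,\hat q)/\sin\theta$, both set to zero if $\sin\theta=0$. Write $Jf=(\partial^2f/\partial p_i\partial q_j)_{ij}$. If $\Psi=|p||q|\psi(\cos\theta)$ and $\psi-h$ is affine, then at regular pairs
$$J\Psi=\psi' I+A\,\hat p\hat q^{\mathsf T}-B\,n\bar n^{\mathsf T},\qquad A=\psi-\cos\theta\;\psi'. \tag{6}$$
Here $\psi$ and $\psi'$ are evaluated at $\cos\theta$. This applies in particular to $k^2K$.

The function $K(\cdot,q)$ is Lipschitz with constant $C|q|$. At regular pairs its gradient is
$$G(p,q)=q+\beta|q|\,(\cos k\theta\;\hat p+k\sin k\theta\;n). \tag{7}$$
We also use (7) when $\theta=\pi$, and set $G=0$ if $p=0$ or $q=0$. For every $v$, the right derivative satisfies
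$$\partial_s^+K(p+sv,q)\big|_{s=0}\ge G(p,q)\cdot v\qquad\text{if }p\neq0,\text{ or if }K\ge0\text{ everywhere}. \tag{8}$$
Indeed, at $\theta=\pi$ the two sides differ by $\sigma|q|\,|v-(v\cdot\hat p)\hat p|$. At $p=0$ the left side is $K(v,q)$. In all other cases equality holds.

### A.2 Proof of Lemma 4.3

*Proof.* We first check the sign of $\bar g$. If $\cos k\alpha\ge0$, then $\bar g=g$. Otherwise $k>\frac12$, and
$$|\cos k\alpha|\le k\alpha-\tfrac\pi2\le(2k-1)(\alpha-\tfrac\pi2)\le\tfrac\pi2k^2|\cos\alpha| .$$
Since $1-2k^2<\frac12$, it follows that
$$\bar g(\alpha)=\cos\alpha+k^{-2}(1-2k^2)|\cos k\alpha|\le(1-\tfrac\pi4)\cos\alpha<0 .$$

Now fix $\alpha\in(\pi/2,\pi]$. The value $\pi$ is allowed in Step 1 only, for later use. Put
$$b=-\cos\alpha,\qquad\delta=\delta(\alpha),\qquad m=\frac{\cos k\alpha+\delta}{b},\qquad\psi(t)=h(t)+\delta+mt .$$
Then $\psi$ is concave and $\psi(-b)=0$. It is strictly increasing, because either $m\ge0$ or $m=k^2\cos k\alpha/b>-k^2$. The associated kernel $\Psi$ satisfies
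$$K(p,q)=\beta\Psi(p,q)-\beta\delta|p||q|+(1-\beta m)\,p\cdot q. \tag{9}$$
Applying $\Box$ to the product of norms gives $(|p_1|-|p_0|)(|q_1|-|q_0|)\ge-|p||q|$. Applying it to the inner product gives $p\cdot q$. Hence $\Box K\le\beta\,\Box\Psi+|p||q|\bar g(\alpha)$, and it suffices to prove $\Box\Psi\le0$.

**Step 1: the infinitesimal inequality.** We claim that, for unit vectors $p,q$ at angle $\alpha$,
$$p^{\mathsf T}J\Psi(p',q')\,q\le0\qquad\text{if }(p',q')\text{ is regular and }\theta=\angle(p',q')\le\alpha. \tag{10}$$
We also claim that the inequality is strict if $\theta<\alpha$ and $\cos k\alpha>0$.

Let $\omega=(\alpha-\theta)/2$. By (6) and the concavity of $h$,
$$A-B=(1-k^2)\cos k\theta+\delta\ \ge\ (1-k^2)(\cos k\theta-\cos k\alpha)\ \ge\ (1-k^2)\,h'(\cos\theta)(\cos\theta-\cos\alpha).$$
In particular $A\ge B\ge0$. Since $(\cos\theta-\cos\alpha)\cos\omega=(\sin\alpha+\sin\theta)\sin\omega$, we obtain
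$$(A-B)\cos\omega\ge(1-k^2)\,k\sin k\theta\,\sin\omega. \tag{11}$$
This is strict if $\cos k\alpha>0$ and $0<\theta<\alpha$.

Write $c_\alpha=\cos\frac\alpha2$ and $s_\alpha=\sin\frac\alpha2$, and define $c_\theta,s_\theta$ likewise. Choose coordinates with $\hat p'=c_\theta e_1-s_\theta e_2$ and $\hat q'=c_\theta e_1+s_\theta e_2$. The matrix $J\Psi-\psi'I$ vanishes outside its upper $2\times2$ block, which is
$$\begin{pmatrix}a_+&j\\-j&a_-\end{pmatrix},\qquad a_+=Ac_\theta^2-Bs_\theta^2,\quad a_-=Bc_\theta^2-As_\theta^2,\quad j=(A+B)c_\theta s_\theta .$$
Here $a_+\ge a_-$ and $j\ge0$.

Write $p=c_\alpha u-s_\alpha v$ and $q=c_\alpha u+s_\alpha v$ with $u,v$ orthonormal. Put $X=u_1^2+u_2^2$ and $Y=v_1^2+v_2^2$, both in $[0,1]$. Then
$$p^{\mathsf T}(J\Psi-\psi'I)q\le c_\alpha^2a_+X-s_\alpha^2a_-Y+2c_\alpha s_\alpha j\,(u_1v_2-u_2v_1)\le r_1X+r_2Y,$$
where we used $2(u_1v_2-u_2v_1)\le X+Y$ and set
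$$r_1=c_\alpha(Ac_\theta\cos\omega+Bs_\theta\sin\omega),\qquad r_2=s_\alpha(As_\theta\cos\omega-Bc_\theta\sin\omega).$$

Clearly $r_1\ge0$. If $\theta\ge\pi/2$, then $\omega\le\theta/2$, and $A\ge B$ gives $r_2\ge0$. If $\theta\le\pi/2$, then (5) gives $B\le(1-k^2)k\sin k\theta\tan\frac\theta2$, and (11) gives $r_2\ge0$. We may therefore replace $X$ and $Y$ by $1$:
$$p^{\mathsf T}J\Psi\,q\le\Xi(\theta):=\psi'(\cos\theta)\cos\alpha+A\cos^2\omega-B\sin^2\omega .$$

The $\theta$-derivatives of $\psi'(\cos\theta)$, $A$ and $B$ are $B/\sin\theta$, $-B\cot\theta$ and $(1-k^2)k\sin k\theta-B\cot\theta$. Using $\alpha=\theta+2\omega$ and (11), we find
$$\Xi'(\theta)=\sin\omega\,\big[(A-B)\cos\omega-(1-k^2)k\sin k\theta\sin\omega\big]\ge0 .$$
Finally, $\Xi(\theta)\to\psi(-b)=0$ as $\theta\uparrow\alpha$. For $\alpha=\pi$ this uses that $\psi'$ and $B$ are $O(1/\omega)$. Both claims follow.

**Step 2: reduction to three equal angles.** We return to the setting of the lemma. For $(s,t)\in[0,1]^2$, let $p_s=p_0+sp$, $q_t=q_0+tq$, and
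$$\phi(s,t)=\Psi(p_s,q_t),\qquad\Lambda(s,t)=p_s\cdot q_t+b|p_s||q_t| .$$
These functions have the same sign, and are nonnegative exactly where $\angle(p_s,q_t)\le\alpha$. Moreover,
$$\partial_s\partial_t\Lambda=-b|p||q|+b(\hat p_s\cdot p)(\hat q_t\cdot q)\le0 .$$
Define $\tilde\phi=\phi$ where $\phi\ge0$, and $\tilde\phi=\psi'(-b)\Lambda$ elsewhere. This replaces $\psi$ by its tangent line on $[-1,-b]$, so $\tilde\phi$ is $C^{1,1}$. By (10), $\partial_s\partial_t\tilde\phi\le0$ almost everywhere.

By assumption, $\phi\ge0$ at $(0,0)$ and $(1,1)$. If this also holds at the other two corners, then $\Box\phi=\Box\tilde\phi\le0$. Otherwise we may assume $\phi(1,0)<0$, by symmetry.

Choose $s_0\in[0,1)$ and $t_0\in(0,1]$ with $\phi(s_0,0)=\phi(1,t_0)=0$. Let $\Box_R$ be the mixed difference over $R=[s_0,1]\times[0,t_0]$. The inequalities $\Box\Lambda\le0$ and $\Box_R\Lambda\le0$ force $\Lambda(0,1)>0$ and $\Lambda(s_0,t_0)>0$. Thus $\phi=\tilde\phi$ at all corners of both rectangles except their common corner $(1,0)$. Hence
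$$\Box\phi-\Box_R\phi=\Box\tilde\phi-\Box_R\tilde\phi\le0 .$$
It remains to treat $R$. After relabelling its corners, we may assume that
$$\angle(p,q)=\angle(p_0,q_0)=\angle(p_1,q_1)=\alpha,\qquad\angle(p_1,q_0)=\alpha+\tau_1,\qquad\angle(p_0,q_1)=\alpha-\tau_0,$$
with $\tau_0,\tau_1>0$.

**Step 3: three equal angles.** Let $\tau=\max\{\tau_0,\tau_1\}\le\alpha$. The triangle inequality on the sphere gives $\angle(p_0,p_1)\ge\tau$ and $\angle(q_0,q_1)\ge\tau$. The spherical triangle $\hat p_1,\hat q_1,\hat q_0$ has perimeter at most $2\pi$, so
$$\alpha+\tau_1\le\alpha+\tau\le2\pi-(\alpha+\tau_1).$$
With $t_\pm=\cos(\alpha\mp\tau)$, this yields
$$t_-\le\cos(\alpha+\tau_1)<-b<\cos(\alpha-\tau_0)\le t_+. \tag{12}$$

Define the positive numbers
$$\ell_+=\Lambda(0,1),\qquad\ell_-=-\Lambda(1,0),\qquad L_\pm=\pm(t_\pm+b),\qquad w=\sqrt{|p_0||p_1||q_0||q_1|}.$$
By (12), $\ell_+\ell_-\le w^2L_+L_-$. We also have $|p|^2\ge(|p_1|-|p_0|)^2+2|p_0||p_1|(1-\cos\tau)$, and the same for $q$. The Cauchy–Schwarz inequality then gives
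$$\ell_+-\ell_-=-\Box\Lambda=b\big[|p||q|-(|p_1|-|p_0|)(|q_1|-|q_0|)\big]\ge2bw(1-\cos\tau)=w(L_+-L_-).$$
Consequently
$$\frac{\ell_+-\ell_-}{\sqrt{\ell_+\ell_-}}\ge\frac{L_+-L_-}{\sqrt{L_+L_-}},\qquad\text{that is,}\qquad\frac{\ell_+}{\ell_-}\ge\frac{L_+}{L_-}.$$

The secant slope $\psi(t)/(t+b)$ is positive and nonincreasing in $t$. Therefore, by (12),
$$-\Box\Psi=\phi(0,1)+\phi(1,0)\ge\frac{\ell_+}{L_+}\psi(t_+)+\frac{\ell_-}{L_-}\psi(t_-)\ge\frac{\ell_-}{L_-}\big[\psi(t_+)+\psi(t_-)\big].$$
We have $h(t_+)=\cos k(\alpha-\tau)$ and $h(t_-)\ge\cos k(\alpha+\tau)$. When $\alpha+\tau=\pi+r>\pi$, the latter follows from $\cos k(\pi-r)-\cos k(\pi+r)=2\sin k\pi\sin kr\ge0$. Hence
$$\tfrac12\big[\psi(t_+)+\psi(t_-)\big]\ge\cos k\alpha\,(\cos k\tau-\cos\tau)+\delta(1-\cos\tau).$$
If $\cos k\alpha\ge0$, the right side is nonnegative. Otherwise it equals $2|\cos k\alpha|\big(\sin^2\frac{k\tau}2-k^2\sin^2\frac\tau2\big)$, which is nonnegative by concavity of the sine. ∎

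### A.3 Proof of Theorem 4.1 and Corollary 4.2

*Proof.* For $\lambda\ge\lambda_*$ we have $K\ge0$ everywhere. Let $\lambda<\lambda_*$, let $\gamma$ be optimal, and fix $\alpha'\in(\alpha_\lambda,\pi)$. By Lemma 4.3, there is $\varepsilon>0$ with $\bar g<-\varepsilon$ on $[\alpha',\pi]$.

Define
$$\mathsf d(\tilde\gamma,\gamma)=\sup\Big\{\int f\,d(\tilde\gamma-\gamma):\ f\in C^2(\mathbb R^{2d}),\ |f|\le1,\ |\nabla f|\le1,\ \|D^2f\|\le1\Big\}.$$
This is a metric bounded by $\mathcal W_2$. Choose $\gamma_n=\frac1n\sum_i\delta_{(x_i,y_i)}$ converging to $\gamma$ in $\mathcal W_2$. After small perturbations, no three $x_i$ are collinear, no three $y_i$ are collinear, and no $x_i-x_j$ is parallel to any $y_l-y_m$ ($i\ne j$, $l\ne m$). Let $\tilde\gamma_n$ maximize $F-\varepsilon\,\mathsf d(\cdot,\gamma)$ among the $n!$ matchings of these points.

Let $n\ge4$, and take a pair of $\tilde\gamma_n$ with the largest turning angle $\alpha$. Denote its difference by $(p,q)$, and suppose that $\alpha\ge\alpha'$. Lemma 4.3 applies to this pair and each of the other $n-2$ particles. Also $K(p,-q)>K(p,q)$. Exchanging the two destinations therefore increases $F$ by more than
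$$\frac{2(n-2)}{n^2}\,\varepsilon|p||q|\ge\frac{\varepsilon|p||q|}{n}.$$
The exchange changes $\mathsf d$ by at most $|p||q|/n$. This contradicts maximality, so all turning angles of $\tilde\gamma_n$ are below $\alpha'$.

The marginals of $\tilde\gamma_n$ converge in $\mathcal W_2$. Hence a subsequence of $\tilde\gamma_n$ converges in $\mathcal W_2$ to some $\tilde\gamma\in\Pi(\mu_0,\mu_1)$. Comparison with $\gamma_n$ gives
$$F(\tilde\gamma)-\varepsilon\,\mathsf d(\tilde\gamma,\gamma)\ge F(\gamma)\ge F(\tilde\gamma),$$
so $\tilde\gamma=\gamma$. Every point of $\operatorname{supp}\gamma$ is thus a limit of points of $\operatorname{supp}\tilde\gamma_n$ along this subsequence. All turning angles of $\gamma$ are therefore at most $\alpha'$. Letting $\alpha'\downarrow\alpha_\lambda$ proves the bound.

For the converse, take unit vectors $p,q$ at angle $\alpha$, and let
$$\mu_0=(1-\varepsilon)\delta_0+\varepsilon\delta_p,\qquad\mu_1=(1-\varepsilon)\delta_0+\varepsilon\delta_q,\qquad\varepsilon<\tfrac12 .$$
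The coupling with mass $t\in[0,\varepsilon]$ at $(p,q)$ has
$$F=2t(1-2\varepsilon+t)\,g(\alpha)+2(\varepsilon-t)^2g(\pi-\alpha).$$
If $g(\alpha)>0$ and $\varepsilon$ is small, then $t=\varepsilon$ is better than $t=0$. Every optimizer then charges both $(p,q)$ and $(0,0)$.

For the corollary, uniqueness of the paths follows from $\alpha_\lambda<\pi$. Let $b=-\cos\alpha_\lambda$. Differences of support points satisfy $2p\cdot q\ge-b(|p|^2+|q|^2)$. As in Minty (1962), this gives
$$|p-q|^2\le\frac{1+b}{1-b}\,|p+q|^2=\tan^2\frac{\alpha_\lambda}2\;|p+q|^2 . \qquad ∎$$

### A.4 Proof of Theorem 5.1

*Proof.* Apply (9) and (10) with $\alpha=\pi$ to the unit vectors $v$ and $-v$. At every regular pair, we get $v^{\mathsf T}(JK)v\ge-\bar g(\pi)$. For $\lambda<\lambda_*$ the right side is positive. For $\lambda=\lambda_*$ it is zero, but (10) is strict because $\cos k_*\pi>0$. Thus
$$v^{\mathsf T}(JK)\,v>0\qquad\text{at every regular pair and for every }v\neq0. \tag{13}$$

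Let $v\ne0$, $p\notin\mathbb Rv$ and $q\in\mathbb R^d$, and put $f(s,t)=K(p+sv,q+tv)$. We claim that
$$\partial_s^+f(0,1)>\partial_s^-f(0,0). \tag{14}$$
Append the same extra coordinate $\eta>0$ to both arguments of $K$. The resulting pair in $\mathbb R^{d+1}$ is always regular, so by (13) its mixed differences over rectangles are nonnegative. Letting $\eta\to0$ gives the same property for $f$. Hence $t\mapsto\partial_s^+f(0,t)$ is nondecreasing.

The pair $(p,q+tv)$ is regular for all but at most one $t$, so (13) makes this function strictly increasing. Applying (8) to $\pm v$ gives $\partial_s^+f(0,0)\ge\partial_s^-f(0,0)$. This proves (14).

We conclude with the usual potential argument (Gangbo and McCann, 1996). Let $\gamma$ be optimal, $c=c_\gamma$, and $\Gamma_R=\operatorname{supp}\gamma\cap\{|y|\le R\}$. Fix $(x_0,y_0)\in\Gamma_R$ and set
$$u_R(x)=\sup\Big\{\sum_{i=0}^n\big[c(x_{i+1},y_i)-c(x_i,y_i)\big]:\ n\ge0,\ (x_i,y_i)\in\Gamma_R,\ x_{n+1}=x\Big\}.$$
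By (3), $u_R(x_0)=0$. The functions $c(\cdot,y)$ with $|y|\le R$ are uniformly Lipschitz, so $u_R$ is finite and Lipschitz. By construction,
$$u_R(\tilde x)-u_R(x)\ge c(\tilde x,y)-c(x,y)\qquad\text{for }(x,y)\in\Gamma_R,\ \tilde x\in\mathbb R^d .$$

Suppose that $u_R$ is differentiable at $x$, and that $(x,y)$ and $(x,y+v)$ lie in $\Gamma_R$ with $v\neq0$. At $s=0$,
$$\partial_s^+c(x+sv,y+v)\le\nabla u_R(x)\cdot v\le\partial_s^-c(x+sv,y).$$
The line $x+\mathbb Rv$ is $\mu_0$-null. Integrating (14), with $(p,q)=(x-x',y-y')$, against $\gamma$ therefore gives the opposite strict inequality, by dominated convergence. This is a contradiction. Rademacher's theorem, applied for all large integers $R$, shows that $\mu_0$-almost every $x$ has a single destination. ∎

### A.5 Proof of Theorem 5.2

Here $k<\frac12$ and $g>0$. We first arrange $N$ equally attractive destinations for one test particle, and then pass to densities.

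Let $e=e_1$. For a finitely supported probability measure $\nu=\sum_jw_j\delta_{a_j}$, put
$$c_0(x,y)=\sum_jw_jK(x,y-a_j),\qquad H(y)=\sum_jw_jG(e,y-a_j).$$
An **$N$-fold** consists of such a $\nu$, distinct points $y_1,\dots,y_N$, and a symmetric positive definite matrix $Q$, with the following properties for all $i,j$.

- (a) The pair $(e,y_i-a_j)$ is regular.
- (b) The value $H(y_i)=\xi$ does not depend on $i$.
- (c) $c_0(e,a_j)<c_0(e,y_i)$.
- (d) With $M_i=Q^{-1}DH(y_i)$, the pair $(M_iq,q)$ is regular for every $q\ne0$.

**Lemma A.1.** *For $\lambda>\lambda_*$, an $N$-fold exists for every $N\ge2$.*

*Proof.* We work in the plane spanned by $e_1,e_2$. For $q=r(\cos\theta,\sin\theta)$ with $|\theta|<\pi$, we have $G(e,q)=q+\beta r(\cos k\theta,\,k\sin k\theta)$. Its planar Jacobian $T$ has entries
$$T_{11}=1+\beta(\cos k\theta\cos\theta+k\sin k\theta\sin\theta),$$
$$T_{12}=\beta(\cos k\theta\sin\theta-k\sin k\theta\cos\theta),\qquad T_{21}=\beta(k\sin k\theta\cos\theta-k^2\cos k\theta\sin\theta).$$
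On $(\pi/2,\pi)$ we have $T_{12}>0>T_{21}$. The entry $T_{11}$ is positive at $\pi/2$ and tends to $-g(\pi)<0$ at $\pi$. At its last zero, $\det T>0$. Slightly beyond that zero we find a unit vector $y_*$ at which
$$T_{11}<0<\det T .$$
From now on, $T$ denotes the Jacobian at $y_*$.

By homogeneity, $K(e,q)=e\cdot G(e,q)$. Since $T_{11}<0$, we can fix $\ell>0$ with $K(e,y_*+\ell e)<K(e,y_*)$. Let $\chi=-\ell\sigma T_{11}/\det T>0$. For small $w>0$, define
$$a_0=0,\qquad t_j=\chi(2j-N),\qquad a_j=y_*+\ell e+w\,t_je_2\quad(1\le j\le N-1).$$
Give $a_0$ weight $1$ and the other atoms weight $w$. Normalizing the weights will not affect (a)–(d).

Put $\xi=G(e,y_*)+w(N-1)\ell g(\pi)e$. The planar map $G(e,\cdot)$ is smooth up to the negative axis from either side, with limits $\ell(g(\pi),\pm\sigma)$ at $-\ell e$. Hence, as $w\to0$,
$$\frac{H(y_*+w\zeta)-\xi}{w}\longrightarrow T\zeta+\ell\sigma\sum_{j=1}^{N-1}\operatorname{sgn}(\zeta_2-t_j)\,e_2,$$
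locally in $C^1$ away from the lines $\zeta_2=t_j$.

For $1\le i\le N$, let $n_i=2i-1-N$ and $\zeta^i=-\ell\sigma n_iT^{-1}e_2$. The second coordinate of $\zeta^i$ is $\chi n_i$, so the sum of signs at $\zeta^i$ equals $n_i$. Thus $\zeta^1,\dots,\zeta^N$ are distinct nondegenerate zeros of the limit map. For small $w$ they persist, and give distinct points $y_i=y_*+w\zeta^i+o(w)$ satisfying (a) and (b).

As $w\to0$, the value $c_0(e,y_i)$ tends to $K(e,y_*)>0$, while $c_0(e,a_j)$ tends to $0$ or to $K(e,y_*+\ell e)$. This gives (c).

By (6), $DH(y_i)$ is block diagonal. Its planar block tends to $T$, and its transverse block is a positive multiple of the identity. Let $Q=(TT^{\mathsf T})^{1/2}\oplus I$. The matrix $(TT^{\mathsf T})^{-1/2}T$ is a rotation, and it differs from $\pm I$ because $T$ is not symmetric. For small $w$, the matrix $M_i$ therefore has no eigenvalue in $(-\infty,0]$. This is (d). ∎

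**Lemma A.2.** *If an $N$-fold exists, then the conclusion of Theorem 5.2 holds.*

*Proof.* By (d), we can fix $\kappa>0$ such that $\kappa\|M_i^{-1}\|\le\frac14$, and such that $(p,q)$ is regular whenever $q\neq0$ and $|p-M_iq|\le2\kappa|q|$ for some $i$. We take $\eta>0$ small, and then $\varepsilon\le\eta^2$ small depending on $\eta$. Constants $C$ depend on neither parameter. Constants $C_\eta$ may depend on $\eta$ but not on $\varepsilon$.

Let $D=\bar B(e,\eta)$ and $Y_i=\bar B(y_i,\eta)$. Let $U_0$ and $U_i$ be the uniform probability measures on $\bar B(0,\varepsilon)$ and $Y_i$. Define
$$\mu_1=(1-\varepsilon)\,\nu*U_0+\frac\varepsilon N\sum_{i=1}^NU_i .$$

We choose the source by an auxiliary optimization. Let $\mathcal C$ be the set of probability measures with second marginal $\mu_1$ and first marginal $(1-\varepsilon)U_0+\varepsilon\mathfrak m$, where $\mathfrak m$ is any probability measure on $D$. This set is convex and weakly compact. Put
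$$W(x)=\xi\cdot(x-e)+\frac1{2\eta}(x-e)^{\mathsf T}Q(x-e)\quad\text{on }D,\qquad W=0\quad\text{on }\bar B(0,\varepsilon),$$
and consider
$$\max_{\gamma\in\mathcal C}\ \tfrac12F(\gamma)-\int W(x)\,d\gamma. \tag{15}$$
Let $\mu_0$ be the first marginal of one maximizer. Every optimal coupling of $\mu_0$ and $\mu_1$ is then also a maximizer of (15). It thus suffices to prove that every maximizer $\gamma$ of (15) has a bounded source density and splits $O=B(e,\kappa\eta^2)$ into $N$ branches.

Such a $\gamma$ maximizes $\int(c_\gamma-W)\,d\tilde\gamma$ over $\mathcal C$. Hence (3) holds. Since mass can be moved freely within $D$, we also have
$$x\in\operatorname*{arg\,max}_{D}\ \big(c_\gamma(\cdot,y)-W\big)\qquad\text{for }(x,y)\in\operatorname{supp}\gamma,\ x\in D. \tag{16}$$

**Step 1: the light parts are matched together.** On bounded sets, $c_\gamma=c_0+O(\varepsilon)$. Suppose that some mass of $D$ is sent near an atom $a_j$. Then some mass near $0$ is sent to a ball $Y_i$. By (3), this implies $c_0(e,a_j)\ge c_0(e,y_i)-C\eta$, which contradicts (c).

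Therefore $\gamma=(1-\varepsilon)\gamma^b+\varepsilon\gamma^f$, where $\gamma^b$ couples $U_0$ with $\nu*U_0$, and $\gamma^f$ couples $\mathfrak m$ with $\frac1N\sum_iU_i$. The compact set $\Gamma_i=\operatorname{supp}\gamma^f\cap(D\times Y_i)$ projects onto $Y_i$.

**Step 2: the equation for the branches.** Let $c^b=(1-\varepsilon)c_{\gamma^b}$. By (a), this function is smooth on each $D\times Y_i$ and lies within $C\varepsilon$ of $c_0$ in $C^2$ there. By (b), $\nabla_xc^b=\xi+O(\eta)$ on these sets. The function $c_{\gamma^f}$ is $C$-Lipschitz in $x$.

For $z=(x,y)\in\Gamma_i$, compare $x$ with $e$ in (16). This gives $|x-e|^2/\eta\le C\eta|x-e|$, so
$$|x-e|\le C\eta^2. \tag{17}$$
Thus $x$ is interior to $D$, and all directional derivatives of $c_\gamma(\cdot,y)-W$ at $x$ are nonpositive. Applying (8) in opposite directions yields
$$\xi+\eta^{-1}Q(x-e)=\nabla_xc^b(x,y)+\varepsilon E(z),\qquad E(z)=\int G(z-z')\,d\gamma^f(z'). \tag{18}$$

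Subtract (18) at two points $z,\bar z\in\Gamma_i$, and write $z-\bar z=(p,q)$. We get
$$\eta^{-1}Qp=DH(y_i)q+O(|p|+\eta|q|)+\varepsilon\big(E(z)-E(\bar z)\big).$$
Absorbing the term $O(|p|)$ gives
$$|p-\eta M_iq|\le C\eta^2|q|+C\varepsilon|E(z)-E(\bar z)|. \tag{19}$$

**Step 3: control of the interaction term.** The kernel $G$ is discontinuous, so $E$ is not obviously Lipschitz. Let $\rho\ge0$ be the least number such that
$$|p-\eta M_iq|\le\kappa\eta|q|+\rho\qquad\text{for all }i\text{ and all }(p,q)\in\Gamma_i-\Gamma_i. \tag{20}$$
We claim that, for distinct $z,\bar z\in\Gamma_i$,
$$|E(z)-E(\bar z)|\le C_\eta r,\qquad r=|z-\bar z|+\rho. \tag{21}$$
We estimate the contribution of each $\Gamma_j$ separately. For $z'\in\Gamma_j$, write $z-z'=(p',q')$.

*The case $j=i$.* If $|q'|\ge C_\eta r$ with a sufficiently large constant, then (20) places the segment from $z-z'$ to $\bar z-z'$ in the cone
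$$\{(p,q):\ q\ne0,\ |p-\eta M_iq|\le2\kappa\eta|q|\}.$$
This cone consists of regular pairs and has a compact base. Since $DG$ is homogeneous of degree zero, $|DG|\le C_\eta$ on it. If instead $|q'|\le C_\eta r$, we use $|G(p,q)|\le C|q|$. In both cases, $|G(z-z')-G(\bar z-z')|\le C_\eta r$.

*The case $j\ne i$.* Now $|q'|$ lies between two positive constants. Let $P_q$ be the orthogonal projection onto $q^\perp$, and put $\Delta=|P_{q'}p'|$. For $s\ge\rho$, we show that
$$\gamma^f\big(\Gamma_j\cap\{|p'|\le s\}\big)\le C_\eta s^d,\qquad\gamma^f\big(\Gamma_j\cap\{\Delta\le s\}\big)\le C_\eta s^{d-1}. \tag{22}$$
The second marginal of $\gamma^f$ has density at most $C_\eta$. It therefore suffices to bound the volumes of the projections of these sets to $Y_j$. By (20), the first projection has diameter at most $Cs/\eta$.

For the second set, take two of its points $z',z''$, and suppose that $v=M_j(y'-y'')$ is orthogonal to $y_i-y_j$. Then $|P_{q'}v|\ge(1-C\eta)|v|$. By (17) and the bound $\|P_{q'}-P_{q''}\|\le C|v|$, we have $|P_{q'}(x'-x'')|\le2s+C\eta^2|v|$. Combining this with (20) gives
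$$\eta(1-C\eta)|v|\le3s+\big(\tfrac14+C\eta\big)\eta|v| .$$
Thus $|v|\le6s/\eta$. After applying $M_j$ to the projection, each of its slices orthogonal to $y_i-y_j$ has diameter at most $6s/\eta$. Fubini's theorem proves (22).

Set $\Delta_*=\Delta$ if $d\ge3$, and $\Delta_*=|p'|$ if $d=2$. Where $\Delta>0$, we have $|DG|\le C/\Delta_*$. Indeed, in (7) the derivatives of $\hat p$ and $\theta$ are $O(1/|p'|)$, and that of $n$ is $O(1/\Delta)$. In the plane $n=\pm\hat p^\perp$, so its derivative is also $O(1/|p'|)$.

Since $\Delta$ and $\Delta_*$ are $C$-Lipschitz in $(p',q')$, it follows that
$$|G(z-z')-G(\bar z-z')|\le C\,\mathbf 1_{\{\Delta\le Cr\}}+\frac{Cr}{\Delta_*}\,\mathbf 1_{\{\Delta_*\ge r\}} .$$
By (22), the first term integrates to at most $C_\eta r$. Also $\Delta_*\le1$, and the set $\{\Delta_*\le s\}$ has mass at most $C_\eta s^2$ for $s\ge r$. Summing over dyadic ranges of $\Delta_*$ bounds the integral of the second term by $C_\eta r$. This proves (21).

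**Step 4: conclusion.** By (20), $r\le C|q|+2\rho$. Inserting (21) into (19) gives
$$|p-\eta M_iq|\le(C\eta^2+C_\eta\varepsilon)|q|+C_\eta\varepsilon\rho\le\kappa\eta|q|+\tfrac12\rho,$$
once $\eta$ and then $\varepsilon$ are small. The minimality of $\rho$ forces $\rho=0$.

Hence $\Gamma_i=\{(S_i(y),y):y\in Y_i\}$ for a map $S_i$ such that $S_i-\eta M_i$ is $\kappa\eta$-Lipschitz. In particular $S_i$ is bi-Lipschitz. The density of $(S_i)_\#U_i$ is therefore bounded above and below by positive constants on $S_i(Y_i)$. It follows that the source has a bounded density.

Equation (18) at $y=y_i$ gives $|S_i(y_i)-e|\le C\eta\varepsilon$. For $x\in O$, the map
$$y\mapsto y+(\eta M_i)^{-1}\big(x-S_i(y)\big)$$
is a $\frac14$-contraction that moves $y_i$ by at most $\eta/2$. It thus has a fixed point in $Y_i$, so $O\subset S_i(Y_i)$ for every $i$. Consequently $O$ has positive source mass. For almost every $x\in O$, the conditional law charges precisely the $N$ distinct points $S_i^{-1}(x)$. ∎

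Lemmas A.1 and A.2 together prove Theorem 5.2.

## B Relations to other works

### B.1 FGW-OT

*Proof of Proposition 5.3.* Minimizing (4) is equivalent to maximizing (2) with $K=p\cdot q+\beta|p||q|$ and $\beta=2\lambda$. This kernel is smooth whenever $p,q\ne0$, and we now call all such pairs regular. Formulas (7) and (8) hold with $k=0$ and this value of $\beta$.

The inequality $\Box K\le|p||q|(\cos\alpha+\beta)$ follows directly from the triangle inequality. The proof in A.3 therefore applies with $\bar g=g=\cos+\beta$, and gives the sharp angle.

For $\beta\le1$, the quantity $v^{\mathsf T}(JK)v=|v|^2+\beta(\hat p\cdot v)(\hat q\cdot v)$ is nonnegative, and it is positive when $v\neq0$ and $p\notin\mathbb Rv$. This is all that A.4 requires.

For $\beta>1$ we have $K\ge0$. Take $\nu=\delta_0$ and $Q=I$, so that $H(y)=y+\beta|y|e$. The function $s\mapsto s+\beta\sqrt{1+s^2}$ is strictly convex and tends to $+\infty$ in both directions. Choose $s_1\neq s_2$ at which it has the same value, and let $y_i=s_ie_1+e_2$. Then $H(y_1)=H(y_2)$. The determinant of $DH(y_i)$ is the derivative of that function at $s_i$, which is nonzero. Finally, $c_0(e,0)=0<c_0(e,y_i)$. This is a $2$-fold, and the proof of Lemma A.2 applies unchanged. ∎

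### B.2 TP-DATE with separate modalities

In their experiments, Ying et al. (2026) use the dynamic fusion for spatial coordinates and plain kinetic energy for expression. Our $\lambda$ corresponds to their ratio $\lambda_{\rm spatial}/\eta_{\rm spatial}$. Their reported ratios $10^{-4}$, $16$ and $100$ lie on both sides of $\lambda_*$.

The expression term adds a positive multiple of an inner product to $K$. Theorem 5.1 remains valid for a source with a density on the product space. Indeed, if $v$ has a nonzero spatial part, then (14) holds for almost every partner particle as before. If its spatial part is zero, the inner product alone makes (14) strict. The spatial angle bound does not extend to this setting, because large differences in expression can force an arbitrary spatial matching.
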